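# Minimax optimal rates for online outcome weighted learning with varying Gaussians and non-identical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized online outcome weighted learning (ROOWL) with a shrinking Gaussian kernel, when the covariate distributions approach their limit at rate $t^{-b}$ in the dual of a Hölder space $C^\zeta$. For a target of smoothness $s$ in dimension $n$, Yang, Fan and Xiang obtained an excess risk of order $T^{-4s/(11n+22s)}$ at best. Under a strong density condition and a curvature condition, we prove that the last iterate of the same algorithm has excess risk $O(T^{-\min\{2s/(2s+n),\,2sb/(n+\zeta)\}})$. There is no logarithmic factor, and no averaging, projection or knowledge of the horizon is used. The rate is minimax optimal for every $b$ when $s\ge n/2+\zeta$. We also obtain minimax rates for the excess value function. Without the two conditions we still improve the earlier rates, and we show that $2s/(4s+n)$ is then the exact limit of polynomial parameter choices for least squares.

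*MR Subject Classification:* 68Q32, 62G08, 62L20.

*Keywords:* online learning, outcome weighted learning, varying Gaussian kernels, non-identical distributions, minimax rates.

## §1 Introduction

An individualized treatment rule (ITR) selects a treatment from a patient's covariates. Outcome weighted learning (OWL), due to Zhao et al. [23], estimates the best rule by solving a classification problem weighted by the rewards. A general batch theory is given in [18], and an online version in [20]. Yang, Fan and Xiang [21] combined online OWL with Gaussian kernels of decreasing width and with the non-identical sampling model of Hu and Zhou [8]. Their best exponent for the excess risk is $2/11$ of the minimax exponent $2s/(2s+n)$ of Stone [14].

Online learning with varying Gaussians was studied earlier by Hu [7] and, without regularization, by Wang and Hu [17]. Decreasing bandwidths also appear in batch gradient descent [1] and in multiscale approximation [19]. For i.i.d. samples, optimal or nearly optimal rates are known for several other methods. These include batch Gaussian methods [6,10] and least squares stochastic gradient descent with a fixed kernel, either averaged [5,11] or with step sizes depending on the horizon [9]. They also include methods that truncate an orthonormal expansion [3,22]. Of these, [3] treats the last iterate and general losses, up to logarithmic factors. We know of no minimax result for online learning with varying Gaussians, or for the sampling model of [8,21].

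This paper makes three contributions. First, under two nondegeneracy conditions, ROOWL attains the minimax excess risk for arbitrarily large smoothness, and its dependence on $b$ is optimal when $s\ge n/2+\zeta$. Second, it attains the minimax excess value under a Tsybakov condition. For a positive noise exponent this rate is faster than the one given by the comparison theorem, even when that theorem is applied to the optimal risk bound. Third, we determine what is lost without the nondegeneracy conditions.

The analysis in [21] obtains contraction from the regularization term. Ours obtains it from the decrease of the bandwidth. The main difficulty is that the Gaussian norm measures the error on all of $\mathbb R^n$, whereas the data control it only on the covariate space. We resolve this with a random comparison function that absorbs the error outside that space.

Section 2 describes the algorithm and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

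## §2 Methodology

The covariate $X$ takes values in a compact set $\mathcal X\subseteq[-1,1]^n$ and has distribution $P_{\mathcal X}$. The treatment $A\in\{\pm1\}$ is independent of $X$, with $\varrho=P(A=1)\in(0,1)$. The reward satisfies $0<R\le M$. Put
$$\bar p(x)=\mathbb E[R\mid X=x,A=1],\qquad \bar q(x)=\mathbb E[R\mid X=x,A=-1],\qquad f^*=\bar p-\bar q .$$
The value $\mathcal V(\mathcal D)$ of a rule $\mathcal D:\mathcal X\to\{\pm1\}$ is its mean reward. It is maximized by $\mathcal D^*=\operatorname{sign}(f^*)$, and
$$\mathcal V(\mathcal D^*)-\mathcal V(\mathcal D)=\int|f^*|\,I(\mathcal D\ne\mathcal D^*)\,dP_{\mathcal X}.\tag{1}$$

A loss $\phi:\mathbb R\to\mathbb R_+$ is *admissible* if it is convex and $\phi'(0)$ exists and is negative. The main examples are $\phi_{ls}(u)=(1-u)^2$ and $\phi_2(u)=(1-u)_+^2$. The weighted risk is
$$\mathcal E(f)=\int\ell_x(f(x))\,dP_{\mathcal X},\qquad \ell_x(y)=\bar p(x)\phi(y)+\bar q(x)\phi(-y).$$
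The target $f_\phi(x)$ is a minimizer of $\ell_x$. We write $\dot\ell_x(y)=\bar p(x)\phi'_-(y)-\bar q(x)\phi'_-(-y)$.

The observations $z_t=(x_t,a_t,r_t)$ are independent. The covariate $x_t$ has distribution $P^{(t)}_{\mathcal X}$ on $\mathcal X$, and the conditional law of $(a_t,r_t)$ given $x_t$ is that of $(A,R)$ given $X$. Let $K_\sigma(x,y)=\exp\{-|x-y|^2/(2\sigma^2)\}$, and let $\mathcal H_\sigma$ be its reproducing kernel Hilbert space on $\mathbb R^n$.

**Definition 1** ([21]). *The ROOWL algorithm starts from $f_1=0$ and sets*
$$f_{t+1}=(1-\eta_t\lambda_t)f_t-\eta_t\xi_tK_{\sigma_t}(x_t,\cdot),\qquad \xi_t=\frac{r_ta_t\,\phi'_-(a_tf_t(x_t))}{a_t\varrho+(1-a_t)/2}.\tag{2}$$

We use the polynomial parameters
$$\lambda_t=\lambda_1t^{-\gamma},\qquad\sigma_t=\sigma_1t^{-\beta},\qquad\eta_t=\eta_1t^{-\alpha},\tag{3}$$
where $\alpha,\beta,\gamma,\sigma_1,\eta_1>0$ and $\lambda_1\ge0$.

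## §3 Main results

### 3.1 Assumptions and comparison inequalities

Write $\mathrm{Lip}^*(s,L^v)$ for the generalized Lipschitz space $B^s_{v,\infty}(\mathbb R^n)$. It consists of the functions in $L^v$ whose $L^v$-modulus of smoothness of order $\lfloor s\rfloor+1$ at step $\delta$ is $O(\delta^s)$.

**Assumption 1.** *For some $0<\zeta\le1$ and $b>0$, we have $\bar p,\bar q\in C^\zeta(\mathcal X)$ and $\|P^{(t)}_{\mathcal X}-P_{\mathcal X}\|_{(C^\zeta(\mathcal X))^*}\le C_bt^{-b}$ for all $t$.*

**Assumption 2.** *For some $s>0$ and $1\le v\le\infty$, the target $f_\phi$ is the restriction to $\mathcal X$ of a bounded function $\tilde f\in\mathrm{Lip}^*(s,L^v)$.*

Both follow from the hypotheses of [21, Theorem 1], with $v=2$. The next two assumptions are the nondegeneracy conditions, which are not made in [21].

**Assumption 3.** *$P_{\mathcal X}$ has a density bounded by $C_0$, and $P_{\mathcal X}(B(x,\delta))\ge c_0\delta^n$ for all $x\in\mathcal X$ and $0<\delta\le1$.*

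This is a form of the strong density condition of [2]. It requires no smoothness of the density or of the boundary. The sampling distributions $P^{(t)}_{\mathcal X}$ may be singular.

**Assumption 4.** *The loss is admissible and $|\phi'_-(u)|\le N_1(1+|u|)$. There are $0<\mu\le1\le L$ such that, for all $x\in\mathcal X$ and $y\in\mathbb R$,*
$$\dot\ell_x(y)=c(x,y)\,(y-f_\phi(x))\quad\text{with}\quad\mu\le c(x,y)\le L .$$

**Example 1.** Assumption 4 holds for $\phi_{ls}$ if $\bar p+\bar q$ is bounded away from zero, because $c=2(\bar p+\bar q)$. It holds for $\phi_2$ if $\bar p$ and $\bar q$ are bounded away from zero, because the slope of $\dot\ell_x$ lies in $[2\min\{\bar p,\bar q\},4M]$.

In the latter case it also holds for $(1-u)_+^q$, $1<q<\infty$, once this loss is replaced on $(-\infty,-1)$ by its quadratic Taylor polynomial at $-1$. The replacement does not change the target, which stays in a compact subset of $(-1,1)$. The slope of $\dot\ell_x$ is bounded below everywhere and bounded above near the target, and $\dot\ell_x$ grows linearly.

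**Assumption 5.** *For some $0\le\tau<\infty$, $P_{\mathcal X}(|f^*|\le\varepsilon)\le C_\tau\varepsilon^\tau$ for all $\varepsilon>0$.*

Integrating the identity in Assumption 4, and evaluating it at $y=0$, gives
$$\tfrac\mu2\|f-f_\phi\|^2_{L^2(P_{\mathcal X})}\le\mathcal E(f)-\mathcal E(f_\phi)\le\tfrac L2\|f-f_\phi\|^2_{L^2(P_{\mathcal X})},\qquad|\phi'(0)|f^*(x)=c(x,0)f_\phi(x).\tag{4}$$
Also $\mu|f_\phi(x')-f_\phi(x)|\le|(\dot\ell_x-\dot\ell_{x'})(f_\phi(x'))|$. Hence Assumptions 1 and 4 imply $f_\phi\in C^\zeta(\mathcal X)$.

### 3.2 Learning rates

Given $\beta$, we choose the other parameters so that
$$\alpha=1-n\beta,\qquad\gamma\ge(n+s)\beta,\qquad\eta_1\sigma_1^n\ge H,\qquad\text{and}\quad\sigma_1^\zeta\ge H\eta_1\ \text{ if }\ \beta=\tfrac b{n+\zeta}.\tag{5}$$
Here $H$ is a sufficiently large constant depending only on $\beta$ and the constants in the assumptions. For any $\eta_1$, every large $\sigma_1$ is allowed. If $\beta<b/(n+\zeta)$, one may instead keep $\sigma_1=1$ and take $\eta_1$ large. All upper bounds below are uniform over sets $\mathcal X$ and distributions that satisfy the assumptions with the same constants and norm bounds.

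**Theorem 1.** *Let Assumptions 1–4 hold with $v=2$. Take $\beta=\min\{\frac1{2s+n},\frac b{n+\zeta}\}$ and (5). Then*
$$\mathbb E\big[\mathcal E(f_{T+1})-\mathcal E(f_\phi)\big]=O\Big(T^{-\min\left\{\frac{2s}{2s+n},\,\frac{2sb}{n+\zeta}\right\}}\Big).$$

For the value function, put $s_\tau=sv/(v+\tau)$, with $s_\tau=s$ when $v=\infty$.

**Theorem 2.** *Let Assumptions 1–5 hold with $2\le v\le\infty$. Take $\beta=\min\{\frac1{2s_\tau+n},\frac b{n+\zeta}\}$ and (5). Then*
$$\mathbb E\big[\mathcal V(\mathcal D^*)-\mathcal V(\operatorname{sign}(f_{T+1}))\big]=O\Big(T^{-(1+\tau)s_\tau\min\left\{\frac1{2s_\tau+n},\,\frac b{n+\zeta}\right\}}\Big).$$

The next theorem applies to all estimators, online or not.

**Theorem 3.** *Let $\phi\in\{\phi_{ls},\phi_2\}$. The constants in the assumptions, and $c>0$, can be fixed so that the following holds for all large $T$ and every estimator based on $z_1,\dots,z_T$.*

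*(a) Under Assumptions 1–4 with $v=2$ and $s\ge\zeta$, the worst-case expected excess risk is at least $cT^{-2s/(2s+n)}$. If $s\ge n/2+\zeta$, it is also at least $cT^{-2sb/(n+\zeta)}$.*

*(b) Under Assumptions 1–5 with $s_\tau\ge\zeta$ and $\tau s_\tau\le n$, the worst-case expected excess value is at least $cT^{-(1+\tau)s_\tau/(2s_\tau+n)}$.*

**Remark 1.** For $s\ge n/2+\zeta$, Theorem 1 is therefore optimal for every $b$. Non-identical sampling then costs nothing exactly when $b\ge(n+\zeta)/(2s+n)$. Theorem 2 is optimal in the range of part (b) when $b\ge(n+\zeta)/(2s_\tau+n)$. The first bound in (a) is classical [14], and for $v=\infty$ the exponent in (b) is that of Audibert and Tsybakov [2].

We now drop Assumptions 3 and 4. The settings of Theorems 1, 2 and 3 of [21] each give an approximation exponent $\omega$.

- (S1) $\phi\in\{\phi_{ls},\phi_2\}$, Assumption 2 holds with $v=2$, and $P_{\mathcal X}$ has a bounded density. Put $\omega=2s$. The bounded density is implicit in (68)–(70) of [21].
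- (S2) Assumption 2 holds and $P_{\mathcal X}$ has a density in $L^{v'}$, where $1/v+1/v'=1$. Put $\omega=s$.
- (S3) For some bounded, compactly supported $\tilde f$, we have $\mathcal E(k_\sigma*\tilde f)-\mathcal E(f_\phi)\le C\sigma^\omega$ for $\sigma\le1$, where $k_\sigma$ is the $N(0,\sigma^2I)$ density. By [21, Lemma 5], the geometric noise condition of that paper with exponents $\xi_1,\xi_2$ gives this with $\omega=\xi_1/(1+\xi_2)$.

**Theorem 4.** *(a) Let Assumption 1 and one of (S1)–(S3) hold, with $f_\phi$ bounded. Let $\phi$ be admissible, with $(\phi'_-)^2\le C(1+\phi)$ and $|\phi'_-(u)|\le C(1+|u|)^p$ for some $p\in[0,1]$. Take $\lambda_1>0$ and*
$$\beta=\min\Big\{\frac1{2\omega+n},\ \frac b{\omega+\zeta+n(p+1)/2}\Big\},\qquad\alpha=\omega\beta,\qquad\gamma=(\omega+n)\beta.$$
*Then $\mathbb E[\mathcal E(f_{T+1})-\mathcal E(f_\phi)]=O(T^{-\omega\beta}\log T)$.*

*(b) Let $\phi=\phi_{ls}$ and $s\ge\zeta$. Suppose some choice (3) has expected excess risk $O(T^{-e})$ uniformly over the i.i.d. models satisfying Assumption 1 and (S1), with sufficiently large fixed constants. Then $e\le2s/(4s+n)$.*

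By part (b), Theorem 1 is false without a nondegeneracy condition. Part (a) uses standard tools [12,17] and is included to allow a comparison with [21] in its own setting.

**Remark 2.** The exponent $e$ in [21, Theorem 1] is the minimum of
$$2s\beta,\qquad 2-2\alpha-(3n+4s)\beta,\qquad \alpha-(4n+6s)\beta,\qquad b-(4n+6s+\zeta)\beta.$$
Eliminating $\alpha$ and $\beta$ shows that $e$ is at most the first entry of Table 1. Theorems 1 and 4 thus improve it for all $s,n,\zeta$ and $b$. Note that (5) forces $\alpha+\gamma>1$, whereas [21] requires $\alpha+\gamma<1$.

**Table 1.** Exponents $e$ in the rate $T^{-e}$. The Theorem 4 column omits logarithms and uses the comparison theorems in [21] for the value.

| Loss and criterion | [21] | Theorem 4 | With Assumptions 3, 4 |
|---|---|---|---|
| $\phi_{ls},\phi_2$: risk | $\min\{\frac{4s}{11n+22s},\frac{2sb}{4n+8s+\zeta}\}$ | $\min\{\frac{2s}{4s+n},\frac{2sb}{2s+n+\zeta}\}$ | $\min\{\frac{2s}{2s+n},\frac{2sb}{n+\zeta}\}$ |
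| $\phi_{ls},\phi_2$: value, large $b$ | $\frac{\tau+1}{\tau+2}\cdot\frac{4s}{11n+22s}$ | $\frac{\tau+1}{\tau+2}\cdot\frac{2s}{4s+n}$ | $\frac{2s(1+\tau)}{4s+(2+\tau)n}$ |
| Hinge, DWD: value, large $b$, $\xi_2=0$ | $\frac{2\xi_1}{7n+10\xi_1}$ | $\frac{\xi_1}{2\xi_1+n}$ | not covered |

## §4 Proofs of main results

In Sections 4.1–4.5, Assumptions 1–4 hold with $v\ge2$. We allow any $0<\beta<1/n$ with $\beta\le b/(n+\zeta)$, impose (5), and put
$$m=2+(n+2s)\beta,\qquad J=m+2,\qquad h=(2\pi)^{n/2}\eta_1\sigma_1^n .$$
With $k_{\sigma,x}=k_\sigma(\cdot-x)$, we have $\eta_tK_{\sigma_t}(x,\cdot)=\frac htk_{\sigma_t,x}$. The symbol $\mathbb E_t$ denotes expectation given $z_1,\dots,z_{t-1}$.

### 4.1 Preliminary lemmas

For a smooth function $u$, define
$$\Gamma_\sigma u(x)=\sum_{\nu\in\mathbb N_0^n}\frac{(\sigma^2/2)^{|\nu|}}{\nu!}|\partial^\nu u(x)|^2,\qquad\|u\|^2_{\sigma,w}=\int_{\mathbb R^n}(\Gamma_\sigma u)\,w\,dx.$$
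Both increase with $\sigma$. By Plancherel's theorem, $\|u\|^2_{\sigma,1}=(2\pi)^{-n}\int|\hat u(y)|^2e^{\sigma^2|y|^2/2}dy$. This is the multiple of the squared norm of $\mathcal H_\sigma$ for which $\langle u,k_{\sigma,x}\rangle_{\sigma,1}=u(x)$.

Elements of $\mathcal H_\sigma$ are entire; compare [13]. Let $G\in\mathbb C^n$ have density $(2/\pi)^ne^{-2|z|^2}$. The monomials $G^\nu$ are orthogonal and $\mathbb E|G^\nu|^2=2^{-|\nu|}\nu!$. Hence, for entire $u$,
$$\Gamma_\sigma u(x)=\mathbb E|u(x+\sigma G)|^2.\tag{6}$$

Call $w:\mathbb R^n\to(0,1]$ a *$\sigma$-weight* if $\log w$ is Lipschitz with constant $\kappa/\sigma$ for some $\kappa\le1$. For $u\in\mathcal H_\sigma$ put
$$u^\sharp(x)^2=\sigma^{-n}\int\Gamma_\sigma u(y)e^{-2|x-y|/\sigma}dy.$$

**Lemma 1 (Weighted reproducing property).** *For $u\in\mathcal H_\sigma$ and a $\sigma$-weight $w$, with $C$ depending only on $n$,*
$$|u|+\sigma|\nabla u|\le Cu^\sharp,\qquad w(x)u^\sharp(x)^2\le\sigma^{-n}\int\Gamma_\sigma u(y)w(y)e^{-|x-y|/\sigma}dy\le\sigma^{-n}\|u\|_{\sigma,w}^2,\tag{7}$$
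$$|\langle u,k_{\sigma,x}\rangle_{\sigma,w}-w(x)u(x)|\le C\kappa\,w(x)u^\sharp(x),\qquad\|k_{\sigma,x}\|^2_{\sigma,w}\le C\sigma^{-n}w(x).\tag{8}$$

*Proof.* By scaling, take $\sigma=1$ and $x=0$. Then (7) follows from Sobolev's embedding on the unit ball and $w(0)\le w(y)e^{|y|}$. A Gaussian integral in (6) gives $\Gamma_1k_1(y)=Ce^{-2|y|^2/3}$, which proves the second part of (8). Since $|w(y)-w(0)|\le\kappa w(0)|y|e^{|y|}$, the reproducing property bounds the difference in (8) by
$$\kappa w(0)\int(\Gamma_1u)^{1/2}(\Gamma_1k_1)^{1/2}|y|e^{|y|}dy.$$
The Cauchy–Schwarz inequality finishes the proof. □

Fix a real even Schwartz function $\Phi$ whose Fourier transform equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. Put $\Theta(x)=(1+|x|)^{-n-1}$. Write $\Phi_\delta=\delta^{-n}\Phi(\cdot/\delta)$, and likewise $\Theta_\delta$. Let $S_\delta f=\Phi_\delta*f$ and $\Psi_\delta=-\delta\,\partial_\delta\Phi_\delta$, so that
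$$S_{\sigma'}f-S_\sigma f=\int_{\sigma'}^\sigma\Psi_\delta*f\,\frac{d\delta}\delta.$$

After multiplying by a smooth cutoff, we may assume that $\tilde f$ is supported in $[-2,2]^n$. The Littlewood–Paley description of Besov spaces [15] gives
$$\|\tilde f-S_\delta\tilde f\|_{L^v}+\|\Psi_\delta*\tilde f\|_{L^v}\le C\delta^s\qquad(0<\delta\le1).\tag{9}$$
The functions $g_t=S_{\sigma_t}\tilde f\in\mathcal H_{\sigma_t}$ are uniformly bounded, and $\|g_{t+1}-g_t\|_{L^v}\le C\sigma_t^s/t$.

**Lemma 2 (Multiplication).** *Let $\psi$ be bounded, with spectrum in the closed ball of radius $1/\sigma$. For entire $u$ and $\rho>1$,*
$$\Gamma_\sigma(\psi u)\le C_\rho\,(\Theta_\sigma*|\psi|)^2\,\Gamma_{\rho\sigma}u .$$
*In particular, $|\psi|^2\le\Gamma_\sigma\psi\le C(\Theta_\sigma*|\psi|)^2$.*

*Proof.* The Paley–Wiener theorem gives $|\Phi(x+z)|\le C\Theta(x)e^{2|z|}$ for $x\in\mathbb R^n$ and $z\in\mathbb C^n$. Since $\psi=S_{\sigma/2}\psi$, we get $|\psi(x+\sigma z)|\le Ce^{4|z|}(\Theta_\sigma*|\psi|)(x)$. Insert this in (6) and use $e^{8|z|-2|z|^2}\le C_\rho e^{-2|z|^2/\rho^2}$. The last claim is the case $u=1$. □

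**Lemma 3 (Unique continuation).** *Let $\rho>1$ and $\varepsilon>0$, and let $B$ be a ball containing $B_1=B(0,1)$. There is $C$ such that*
$$\int_B\Gamma_{1/\rho}u\le\varepsilon\int_B\Gamma_1u+C\int_{B_1}u^2q$$
*for all $u\in\mathcal H_1$ and all measurable $q$ with $0\le q\le C_0$ and $\int_{B_1}q\ge c_0$.*

*Proof.* Otherwise there are $u_i,q_i$ with $\int_B\Gamma_1u_i=1$, $\int_B\Gamma_{1/\rho}u_i>\varepsilon$ and $\int_{B_1}u_i^2q_i\to0$. The $u_i$ are bounded in every Sobolev space on $B$. Along a subsequence, $u_i\to u$ in $C^\infty(\overline B)$ and $q_i\to q$ weak-$*$.

We have $\|\partial^\nu u\|^2_{L^2(B)}\le2^{|\nu|}\nu!$, so $u$ is real analytic on $B$. Also $\int_{B_1}u^2q=0$ and $\int_{B_1}q\ge c_0$. Thus $u$ vanishes on a set of positive measure, and so $u=0$.

The terms of order less than $N$ in $\int_B\Gamma_{1/\rho}u_i$ therefore tend to zero. The other terms sum to at most $\rho^{-2N}$. For large $N$ this is a contradiction. □

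The next lemma removes the part of a function that lies far from $\mathcal X$, at the price of a slightly smaller bandwidth.

**Lemma 4 (Cutoffs).** *For $0<\theta\le1$ there is $C_\theta$, independent of $\sigma_1$ and $\eta_1$, with the following property. For each $j$ with $\sigma_j\le1$ there are deterministic functions $\chi_{j,t}$, $t\ge(1+\theta)j$, such that for all $u\in\mathcal H_{\sigma_j}$ and all $\sigma_j$-weights $w$,*
$$\sup_{\mathcal X}|1-\chi_{j,t}|\le\theta(j/t)^{m+1},\tag{10}$$
$$\|(\chi_{j,t+1}-\chi_{j,t})u\|_{\sigma_{t+1},w}\le\tfrac\theta t(j/t)^{m+1}\|u\|_{\sigma_j,w},\tag{11}$$
$$\|\chi_{j,t}u\|_{\sigma_t,w}\le\theta\|u\|_{\sigma_j,w}+C_\theta\|u\|_{L^2(wP_{\mathcal X})}.\tag{12}$$

*Proof.* Put $\sigma=\sigma_j$ and $\rho=(1+\theta)^{\beta/2}$, so that $\rho\sigma_t\le\sigma/\rho$. Fix an integer $N\ge(m+1)/\beta$. For $D\ge1$ choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\mathcal X$, vanishes at distance at least $D\sigma$ from $\mathcal X$, and satisfies $\|\nabla^N\chi\|_\infty\le C(D\sigma)^{-N}$. Set $\chi_{j,t}=S_{\sigma_t}\chi$.

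All moments of $\Phi$ of positive order vanish, so Taylor's formula gives
$$\|\chi-\chi_{j,t}\|_\infty+t\|\chi_{j,t+1}-\chi_{j,t}\|_\infty\le CD^{-N}(j/t)^{N\beta}.$$
Together with Lemma 2, this proves (10) and (11) for large $D$.

Let $\mathcal X'$ be the $2D\sigma$-neighbourhood of $\mathcal X$. Since $\Theta*|\Phi|\le C\Theta$, the function $\Theta_{\sigma_t}*|\chi_{j,t}|$ is at most $C$ everywhere and at most $C/D$ outside $\mathcal X'$. By Lemma 2,
$$\|\chi_{j,t}u\|^2_{\sigma_t,w}\le C_\rho D^{-2}\|u\|^2_{\sigma,w}+C_\rho\int_{\mathcal X'}(\Gamma_{\sigma/\rho}u)\,w .$$
Fix $D$ so large that also $C_\rho D^{-2}\le\theta^2/2$.

Take a maximal $\sigma$-separated subset of $\mathcal X$. The balls of radius $(2D+2)\sigma$ about its points cover $\mathcal X'$. Their overlap, and the ratio of any two values of $w$ on one ball, are bounded in terms of $D$ and $n$. By Assumption 3, Lemma 3 applies on each ball after rescaling. Summation gives
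$$\int_{\mathcal X'}(\Gamma_{\sigma/\rho}u)\,w\le C_D\,\varepsilon\|u\|^2_{\sigma,w}+C_{D,\rho,\varepsilon}\|u\|^2_{L^2(wP_{\mathcal X})}.$$
A small $\varepsilon$ yields (12). □

### 4.2 Error caused by non-identical distributions

**Lemma 5.** *There is $c_1\in(0,1]$, depending only on $n$, with the following property. Suppose $h\ge1$ and*
$$\sigma_t\le1,\qquad C_bt^{-b}\le c_1\sigma_t^{n+\zeta}/h\qquad\text{for all }t\ge t_0.\tag{13}$$
*Then, for $t\ge j\ge t_0$, $u\in\mathcal H_{\sigma_j}$ and every $\sigma_j$-weight $w$,*
$$\|\Theta_{\sigma_t}*P^{(t)}_{\mathcal X}\|_\infty\le C,\tag{14}$$
$$h\Big|\int u^2w\,d(P^{(t)}_{\mathcal X}-P_{\mathcal X})\Big|\le\|u\|^2_{\sigma_j,w},\tag{15}$$
$$\|g_t-f_\phi\|_{L^v(P^{(t)}_{\mathcal X})}\le C\sigma_t^s.\tag{16}$$
*The constant in (14) depends only on $n$ and $C_0$.*

*Proof.* Write $\sigma=\sigma_t$. Translates of $\Theta_\sigma$ have $C^\zeta$-norm at most $C\sigma^{-n-\zeta}$ and $P_{\mathcal X}$-integral at most $C$. This gives (14).

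By (7), $u^2w$ is bounded by $C\sigma_j^{-n}\|u\|^2_{\sigma_j,w}$ and has Lipschitz constant at most $C\sigma_j^{-n-1}\|u\|^2_{\sigma_j,w}$. Its $C^\zeta$-norm is thus at most $C\sigma_j^{-n-\zeta}\|u\|^2_{\sigma_j,w}$. Since $t^{-b}\le j^{-b}$, we get (15).

For (16), inequality (9) and the Bernstein–Nikolskii inequalities [15] give
$$\|\Psi_\delta*\tilde f\|_\infty+\delta\|\nabla(\Psi_\delta*\tilde f)\|_\infty\le C\delta^{s-n/v}.$$

Suppose first that $s>n/v$. Then $f_\phi-g_t=\int_0^\sigma\Psi_\delta*\tilde f\,d\delta/\delta$ almost everywhere on $\mathcal X$. Both sides are continuous, so by Assumption 3 equality holds on all of $\mathcal X$. For $\delta\le\sigma$ we have $\Theta_\delta\le(\sigma/\delta)^n\Theta_\sigma$. Lemma 2, Jensen's inequality and (14) now give
$$\|\Psi_\delta*\tilde f\|_{L^v(P^{(t)}_{\mathcal X})}\le C(\sigma/\delta)^{n/v}\delta^s.$$
Integration in $\delta$ proves (16).

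Suppose next that $s\le n/v$. From $g_t=S_1\tilde f+\int_\sigma^1\Psi_\delta*\tilde f\,d\delta/\delta$ and $f_\phi\in C^\zeta(\mathcal X)$ we obtain $|g_t-f_\phi|_{C^\zeta(\mathcal X)}\le C\sigma^{s-n/v-\zeta}$. Moreover $\sup_{\mathcal X}|g_t-f_\phi|\le C\le C\sigma^{s-n/v}$. Hence $|g_t-f_\phi|^v$ has $C^\zeta$-norm at most $C\sigma^{sv-n-\zeta}$. Its $P_{\mathcal X}$-integral is at most $C\sigma^{sv}$ by (9), so (13) gives (16). □

### 4.3 Decomposing the learning sequence

Four constants are fixed in the order $\theta,H,\kappa,t_0$. The choices of $\theta$ and $\kappa$ are made in Proposition 1, and $\theta$ will not depend on $h$. Given $\theta$, take $H$ so large that (5) implies $h\ge\max\{1,C_\theta^2/\theta^2\}$ and (13) for large $t_0$. This is possible also when $\beta=b/(n+\zeta)$, because then $hC_bt^{-b}\sigma_t^{-n-\zeta}=(2\pi)^{n/2}C_b\eta_1\sigma_1^{-\zeta}$.

By (5), $\eta_t\lambda_t=O(t^{-1-s\beta})$. Take $t_0>\max\{2J,1/\theta\}$ so large that (13) holds and, for $t\ge t_0$,
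$$\pi_t:=\prod_{j\ge t}(1-\eta_j\lambda_j)\in[\tfrac12,1].$$
Then $1-\pi_t\le C\sigma_t^s$, and (2) becomes
$$\pi_{t+1}f_{t+1}=\pi_tf_t-\tfrac ht\pi_{t+1}\xi_tk_{\sigma_t,x_t}.$$

Set $\chi_{j,t}=0$ for $t<(1+\theta)j$. For $t\ge t_0$ define $u_t$ and $y_t$ recursively by
$$\pi_tf_t=g_t+u_t+y_t,\qquad y_t=\sum_{j=t_0}^{t-1}\frac Jj(1-\chi_{j,t})u_j.\tag{17}$$
At each step a fraction $J/t$ of $u_t$ is moved into $y_t$. After a delay, the part of it near $\mathcal X$ is moved back. These functions occur only in the proof.

All sums over time below start at $t_0$. Since $\chi_{t,t+1}=0$,
$$u_{t+1}=\Big(1-\frac Jt\Big)u_t-\frac ht\pi_{t+1}\xi_tk_{\sigma_t,x_t}+\frac{Q_t}t-(g_{t+1}-g_t),\qquad Q_t=t\sum_{j<t}\frac Jj(\chi_{j,t+1}-\chi_{j,t})u_j.\tag{18}$$
By induction and Lemma 4, $u_t\in\mathcal H_{\sigma_t}$, and $u_t$ depends only on $z_1,\dots,z_{t-1}$. With $d_t=g_t-\pi_tf_\phi$ we have
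$$\pi_t(f_t-f_\phi)=u_t+y_t+d_t\quad\text{on }\mathcal X.\tag{19}$$

Fix $x_0\in\mathcal X$. Put $w_t(x)=e^{-\kappa|x-x_0|/\sigma_t}$ and $\|\cdot\|_t=\|\cdot\|_{\sigma_t,w_t}$. Both decrease in $t$. Write $\|\cdot\|_{*,t}$ for the norm of $L^2(w_tP^{(t)}_{\mathcal X})$, and define
$$U_t=\|u_t\|_t,\qquad Z_t^2=U_t^2+h\|u_t\|^2_{L^2(w_tP_{\mathcal X})},\qquad\Sigma_T=\sum_{t<T}t^{m-1}Z_t^2.$$
Inequality (15) gives
$$h\|u_t\|^2_{*,t}\ge Z_t^2-2U_t^2,\qquad h\|u_j\|^2_{*,t}\le Z_j^2\quad(j\le t).\tag{20}$$

Let
$$\epsilon_{j,t}=I(t<(1+\theta)j)+\theta(j/t)^{m+1},\qquad Y_t=\sum_{j<t}\epsilon_{j,t}Z_j/j.$$
At most one $j\ge t_0$ satisfies $t<(1+\theta)j\le t+1$. Put $Z_t'=Z_j$ for this $j$, and $Z'_t=0$ if there is none.

**Lemma 6.** *We have*
$$\sqrt h\|y_t\|_{*,t}\le JY_t,\qquad\sup_{\mathcal X}w_ty_t^2\le C\sigma_t^{-n}Y_t^2,\qquad\|Q_t\|_{t+1}\le JY_t+4J\theta Z_t',\tag{21}$$
$$t^mY_t^2\le C_m\Sigma_t,\qquad\sum_{t<T}t^{m-1}\big(Y_t^2+\theta^2Z_t'^2\big)\le C_m\theta^2\Sigma_T,\tag{22}$$
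*where $C_m$ depends only on $m$.*

*Proof.* By (10), $|1-\chi_{j,t}|\le\epsilon_{j,t}$ on $\mathcal X$. The first two bounds in (21) follow from (20) and (7), respectively.

In $Q_t$, the terms with $(1+\theta)j\le t$ contribute at most $JY_t$ by (11). The only other possible nonzero term has $t<(1+\theta)j\le t+1$. For it, $t/j\le2$, and (12) with $C_\theta\le\theta\sqrt h$ gives $\|\chi_{j,t+1}u_j\|_{t+1}\le2\theta Z_j$. This proves (21).

Counting the terms in the indicator and summing the powers gives
$$\sum_{j<t}\epsilon_{j,t}/j\le2\theta,\qquad\sum_{t>j}t^{m-1}\epsilon_{j,t}\le(2^{m-1}+1)\theta j^m.$$
By Cauchy–Schwarz, $Y_t^2\le2\theta\sum_{j<t}\epsilon_{j,t}Z_j^2/j$. The first part of (22) follows from $\epsilon_{j,t}\le(2^m+1)(j/t)^m$. For the second part, interchange the sums. Each $Z_j$ occurs as $Z'_t$ for exactly one $t$, and that $t$ lies in $(j,2j)$. □

### 4.4 One-step iteration

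Define the deterministic local approximation error
$$\Lambda_t(x_0)=\sigma_t^{-n}\big(\|d_t\|^2_{*,t}+t^2\|g_{t+1}-g_t\|^2_{t+1}\big).$$
Define also $\Delta_t=\Delta_t'+\Delta_t''$, where
$$\Delta_t'=-\frac{2h}t\Big(1-\frac{J^2}{t^2}\Big)\pi_{t+1}\xi_t\langle u_t,k_{\sigma_t,x_t}\rangle_t,\qquad\Delta_t''=\frac{2h^2}{t^2}\xi_t^2\|k_{\sigma_t,x_t}\|_t^2.$$

**Proposition 1.** *One can choose $\theta$ and $\kappa$ so that $W_T:=T^mU_T^2+\frac\mu4\Sigma_T$ satisfies, for $T\ge t_0$,*
$$W_T\le W_{t_0}+C\sum_{t<T}t^{m-1}\sigma_t^n\Lambda_t+\sum_{t<T}(t+1)^m\mathbb E_t\Delta_t''+N_T.\tag{23}$$
*Here $N_T=\sum_{t<T}(t+1)^m(\Delta_t-\mathbb E_t\Delta_t)$ is a martingale.*

*Proof.* Apply $\|f+g\|^2\le(1+J/t)\|f\|^2+(1+t/J)\|g\|^2$ to (18), with $f$ the sum of its first two terms. Since $\|\cdot\|_{t+1}\le\|\cdot\|_t$,
$$U_{t+1}^2\le\Big(1-\frac Jt\Big)U_t^2+\Delta_t+\frac2t\big(\|Q_t\|^2_{t+1}+t^2\|g_{t+1}-g_t\|^2_{t+1}\big).\tag{24}$$

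By (8), $\langle u_t,k_{\sigma_t,x}\rangle_t=w_t(x)(u_t(x)+e_t(x))$ with $|e_t|\le C\kappa u_t^\sharp$. By (7) and (14),
$$\|u_t^\sharp\|_{*,t}\le CU_t.\tag{25}$$
Given the past and $x_t=x$, the mean of $\xi_t$ is $\dot\ell_x(f_t(x))$. Assumption 4 and (19) therefore give
$$\mathbb E_t\Delta'_t=-\frac{2h}t\int c_t\,(u_t+y_t+d_t)(u_t+e_t)\,w_t\,dP^{(t)}_{\mathcal X},\qquad\frac\mu2\le c_t(x)\le2L.$$
By Young's inequality,
$$c_t(u_t+y_t+d_t)(u_t+e_t)\ge\tfrac\mu4u_t^2-C(y_t^2+d_t^2+e_t^2).$$
Using (20), (21) and (25), we obtain
$$t\,\mathbb E_t\Delta_t'\le-\tfrac\mu2Z_t^2+U_t^2+C_1\big(Y_t^2+h\kappa^2U_t^2+h\|d_t\|^2_{*,t}\big),$$
where $C_1$ does not depend on $\theta$, $h$ or $\kappa$.

Choose $\kappa\in(0,1]$ with $C_1h\kappa^2\le1$. Since $J-2=m$, inequalities (21) and (24) yield
$$U_{t+1}^2\le\Big(1-\frac mt\Big)U_t^2-\frac\mu{2t}Z_t^2+\frac{C_2}t\big(Y_t^2+\theta^2Z_t'^2\big)+\frac Ct\sigma_t^n\Lambda_t+\mathbb E_t\Delta_t''+\Delta_t-\mathbb E_t\Delta_t.$$
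Again $C_2$ does not depend on $\theta$, $h$ or $\kappa$.

Multiply by $(t+1)^m$ and sum, using $(t+1)^m(1-m/t)\le t^m$. By (22), the terms containing $C_2$ total at most $2^mC_2C_m\theta^2\Sigma_T$. Choose $\theta$ with $2^mC_2C_m\theta^2\le\mu/4$. This choice is independent of $h$, and it gives (23). □

### 4.5 Sample error

**Proposition 2.** *For every $k\ge2$ there are a constant $C$ and deterministic functions $B_T\ge0$ such that, for all $T$ and all $x\in\mathcal X$,*
$$\big(\mathbb E|f_T(x)-f_\phi(x)|^k\big)^{1/k}\le C\sqrt{\eta_T}+B_T(x),\qquad\|B_T\|_{L^v(P_{\mathcal X})}\le C\sigma_T^s.$$

*Proof.* Write $\|\cdot\|_{(k)}$ for the $L^k$-norm of a random variable. Constants may now depend on $k$, $\kappa$ and the parameters in (3). They do not depend on $x_0$, or on $t_0$ until it is fixed below.

*Step 1: the increments.* Put $V_t=W_t/(t^m\sigma_t^n)$. By (7), (21), (22) and (25),
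$$\sup_{\mathcal X}w_t\big((u_t^\sharp)^2+y_t^2\big)\le CV_t,\qquad\|u_t^\sharp\|^2_{*,t}+\|y_t\|^2_{*,t}\le C\sigma_t^nV_t.\tag{26}$$
Also $\int w_t\,dP^{(t)}_{\mathcal X}\le C\sigma_t^n$ by (14). Assumption 4 and (17) give $|\xi_t|\le C(1+u_t^\sharp+|y_t|)(x_t)$. Thus
$$w_t(x_t)\xi_t^2\le C(1+V_t),\qquad\mathbb E_t[w_t(x_t)\xi_t^2]\le C\sigma_t^n(1+V_t).$$

The product $t\eta_t\sigma_t^n$ is constant. Hence Lemma 1 gives
$$t|\Delta_t'|\le Cw_t(x_t)|\xi_t|u_t^\sharp(x_t),\qquad t\Delta_t''\le C\eta_tw_t(x_t)\xi_t^2.$$
By Cauchy–Schwarz, both $t|\Delta_t|$ and $t\sigma_t^{-n}\mathbb E_t|\Delta_t|$ are at most $C(\sqrt{V_t}+V_t+\eta_t)$. Since $V_t\asymp\eta_tW_t/t^{m-1}$,
$$t^{m-1}(\sqrt{V_t}+V_t+\eta_t)\le C\sqrt{\eta_t}\,I_t,\qquad I_t:=\sqrt{t^{m-1}W_t}+\sqrt{\eta_t}\,W_t+t^{m-1}.$$
Consequently, for $i\in\{2,k\}$,
$$\mathbb E_t|t^m\Delta_t|^i\le C\sigma_t^n\eta_t^{i/2}I_t^i\le\frac{CI_t^i}t,\qquad t^m\mathbb E_t\Delta_t''\le C\Big(t^{m-2}+\frac{\eta_t}tW_t\Big).\tag{27}$$

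*Step 2: moments of $W_T$.* Let $\Omega=\max_{t_0\le t\le T}\|W_t\|_{(k)}$. This is finite, because each $u_t$ is bounded in $\mathcal H_{\sigma_t}$ by a deterministic constant. The Burkholder–Rosenthal inequality [4] states that martingale differences $D_t$ satisfy
$$\Big\|\sum D_t\Big\|_{(k)}\le C_k\Big\|\sum\mathbb E_tD_t^2\Big\|_{(k/2)}^{1/2}+C_k\Big(\sum\mathbb E|D_t|^k\Big)^{1/k}.$$
For $T'\le T$, this inequality, (27) and Minkowski's inequality give
$$\|N_{T'}\|_{(k)}\le C\sum_{i\in\{2,k\}}\Big(\sum_{t<T}\frac{\|I_t\|_{(k)}^i}t\Big)^{1/i}\le C\big(\sqrt{T^{m-1}\Omega}+\sqrt{\eta_{t_0}}\,\Omega+T^{m-1}\big).$$
Here we used $m>1$ and $\alpha>0$. Inserting this and (27) in (23), we find
$$\Omega\le\|W_{t_0}\|_{(k)}+CT^{m-1}+C\sum_{t<T}t^{m-1}\sigma_t^n\Lambda_t+\big(\tfrac14+C\sqrt{\eta_{t_0}}\big)\Omega.$$
Fix $t_0$ so large that the last coefficient is at most $1/2$. The variable $W_{t_0}$ is bounded uniformly in $x_0$. Division by $T^m\sigma_T^n$ yields
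$$\|V_T\|_{(k)}\le C\eta_T+C\sum_{t<T}\frac1t\Big(\frac tT\Big)^{2+2s\beta}\Lambda_t(x_0).\tag{28}$$

*Step 3: the approximation error.* The kernel $\sigma_t^{-n}e^{-\kappa|x-x_0|/\sigma_t}$ has bounded integrals against $dx$ and $dx_0$. By (14), the same holds against $dP^{(t)}_{\mathcal X}(x)$. Schur's test, (16) and Lemma 2 therefore give
$$\|\Lambda_t\|_{L^{v/2}(dx_0)}\le C\|d_t\|^2_{L^v(P_{\mathcal X}^{(t)})}+Ct^2\|g_{t+1}-g_t\|^2_{L^v}\le C\sigma_t^{2s}.$$
So the sum in (28) has $L^{v/2}(P_{\mathcal X})$-norm at most $C\sigma_T^{2s}\sum_{t<T}t/T^2\le C\sigma_T^{2s}$.

Finally, $w_T(x_0)=1$, so (19) and (26) give
$$|f_T(x_0)-f_\phi(x_0)|\le C\sqrt{V_T}+2|d_T(x_0)|.$$
Since $\|d_T\|_{L^v(P_{\mathcal X})}\le C\sigma_T^s$, the proposition follows for $T\ge t_0$. The finitely many earlier iterates are uniformly bounded. □

### 4.6 Convergence rates

**Proof of Theorem 1.** By (4) and Proposition 2 with $k=2$, the expected excess risk is $O(T^{-(1-n\beta)}+T^{-2s\beta})$. The choice of $\beta$ gives $1-n\beta\ge2s\beta$. □

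**Proof of Theorem 2.** We decompose according to the size of $|f^*|$, as in [2]. Put $\varepsilon=T^{-s_\tau\beta}$, so that $\sqrt{\eta_T}\le C\varepsilon$. The set $\{|f^*|\le\varepsilon\}$ contributes at most $C\varepsilon^{1+\tau}$ to (1).

By (4), a wrong sign at $x$ implies $|f_T(x)-f_\phi(x)|\ge c|f^*(x)|$. Let $v<\infty$ and $k=v+\tau+2$. By Markov's inequality and Proposition 2, a wrong sign has probability at most
$$\min\Big\{1,\ C\frac{\varepsilon^k+B_T(x)^k}{|f^*(x)|^k}\Big\}\le C\frac{\varepsilon^k}{|f^*(x)|^k}+C\frac{B_T(x)^v}{|f^*(x)|^v}.$$
On $\{2^i\varepsilon<|f^*|\le2^{i+1}\varepsilon\}$, the first term contributes at most $C2^{i(1+\tau-k)}\varepsilon^{1+\tau}$ to (1). This is summable over $i\ge0$. On $\{|f^*|>\varepsilon\}$, the second term contributes at most $C\varepsilon^{1-v}\sigma_T^{sv}\le C\varepsilon^{1+\tau}$.

If $v=\infty$, then $B_T\le C\varepsilon$, and the first term with $k=\tau+2$ suffices. □

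**Proof of Theorem 3.** Given $f$ with $|f|\le1/4$, take $\varrho=1/2$, $R\in\{1,3\}$ and
$$P(R=3\mid X=x,A=a)=\tfrac12+af(x).\tag{29}$$
Then $\bar p=2+2f$, $\bar q=2-2f$ and $f_\phi=f$, and Assumption 4 holds.

Fix a smooth $\varphi:\mathbb R^n\to[0,1]$, supported inside the centred unit cube and equal to $1$ on the concentric cube of half the side. Consider sums of bumps $\pm\varepsilon\varphi((x-x')/\delta)$ on disjoint cells of side $\delta$ and total volume $V$. Such a sum has $\mathrm{Lip}^*(s,L^v)$-seminorm at most $C\varepsilon V^{1/v}\delta^{-s}$ and $C^\zeta$-seminorm at most $C\varepsilon\delta^{-\zeta}$.

For i.i.d. covariates of bounded density, two such sums differing in one sign give sample laws at Kullback–Leibler divergence at most $CT\varepsilon^2\delta^n$. If this is at most $1$, Assouad's lemma [16, Theorem 2.12] shows that every estimator, in the worst case, gets a fixed fraction of the signs wrong in expectation. Each wrong sign costs $c\varepsilon^2\delta^n$ in excess risk, if signs are read off by nearest distance in $L^2$. It costs $c\varepsilon\delta^n$ in excess value, if they are read off by majority on the half-size cube.

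(a) Let $P_{\mathcal X}$ be uniform on $[-1,1]^n$. The choice $\delta\asymp T^{-1/(2s+n)}$, $\varepsilon=c\delta^s$, $V\asymp1$ proves the first bound. It also proves (b) for $\tau=0$.

For the second bound use one cell, with $\delta=cT^{-b/(n+\zeta)}$ and $\varepsilon=c\delta^{s-n/2}$. Both signs are allowed, because $s\ge n/2+\zeta$. For $t\le T$, obtain $P^{(t)}_{\mathcal X}$ by moving the mass of the cell to one of its corners. For $t>T$, put $P^{(t)}_{\mathcal X}=P_{\mathcal X}$. The dual norm of the difference is at most $C\delta^{n+\zeta}\le C_bT^{-b}$, so Assumption 1 holds. The two signs give the same law to the sample, while the targets are at squared distance $c\delta^{2s}$. Now apply (4).

(b) Let $\tau>0$, $\delta=T^{-1/(2s_\tau+n)}$ and $\varepsilon=c\delta^{s_\tau}$. Since $\tau s_\tau\le n$, there is an integer multiple $l$ of $\delta$ with $l^n\asymp\delta^{\tau s_\tau}$. Divide $[-l,l]^n$ into cells of side $\delta$. Let $\mathcal X$ be the union of their concentric half-size cubes and $\{2l\le|x|_\infty\le1\}$. The uniform distribution on $\mathcal X$ satisfies Assumption 3 with constants independent of $T$, and we sample i.i.d. from it.

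Put a signed bump on every cell. The seminorms of their sum are bounded, because $s_\tau(1+\tau/v)=s$ and $s_\tau\ge\zeta$. Add the function
$$f_0(x)=c\sum_{i\ge0:\ l_i\le1}l_i^{n/\tau}\varphi_0(x/l_i),\qquad l_i=2^il,$$
where $\varphi_0\ge0$ is smooth, equals $1$ on $\{2\le|x|_\infty\le4\}$, and is supported in $\{1<|x|_\infty<5\}$.

Since $n/\tau+n/v\ge s$, the $i$-th term has $L^v$-modulus of smoothness at step $\delta'$ at most $Cl_i^s\min\{1,(\delta'/l_i)^{\lfloor s\rfloor+1}\}$. These bounds sum to $C\delta'^s$. The supports have bounded overlap and $n/\tau\ge\zeta$, so $f_0$ is also bounded in $C^\zeta$.

The resulting $f$ satisfies $|f(x)|\ge c|x|_\infty^{n/\tau}$ on $\mathcal X$, which gives Assumption 5. Assouad's lemma yields an excess value of at least $c\varepsilon l^n\asymp\delta^{(1+\tau)s_\tau}$. □

**Proof of Theorem 4.** Put $h_t=(2\pi)^{n/2}\eta_t\sigma_t^n$ and $|f|_t=\|f\|_{\sigma_t,1}$.

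(a) Let $\varepsilon_t=t^{-\omega\beta}$. Then $\eta_t\asymp\varepsilon_t$ and $\eta_t\lambda_t\asymp h_t\varepsilon_t\ge c/t$. Take $g_t=S_{\sigma_t}\tilde f$ in (S1) and (S2), and $g_t=k_{\sigma_t}*\tilde f$ in (S3). Plancherel's theorem gives
$$|g_t|_t\le C,\qquad|g_{t+1}-g_t|_{t+1}\le C/t.$$
Moreover $\mathcal E(g_t)-\mathcal E(f_\phi)\le C\varepsilon_t$. In (S1) this follows from (9), because $\dot\ell_x$ is $4M$-Lipschitz. In (S2) it follows from (9) and Hölder's inequality. In (S3) it is assumed.

Let $\mathcal G_t(f)=\int[\ell_x(f(x))-\ell_x(f_\phi(x))]\,dP^{(t)}_{\mathcal X}\ge0$. The function $x\mapsto\ell_x(f_\phi(x))$ is in $C^\zeta$, being the minimum of $\ell_x(y)$ over a bounded range of $y$. By (7), the $C^\zeta$-norm of $x\mapsto\ell_x(f(x))$ is at most $C\sigma_t^{-\zeta}(1+\sigma_t^{-n/2}|f|_t)^{p+1}$. The choice of $\beta$ thus gives
$$|\mathcal G_t(f)-\mathcal E(f)+\mathcal E(f_\phi)|\le C\varepsilon_t(1+|f|_t^2).\tag{30}$$

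Let $g\in\mathcal H_{\sigma_t}$ depend only on the past, and expand $|f_{t+1}-g|_t^2$. Use convexity, the bound $\mathbb E_t\xi_t^2\le C(1+\mathcal G_t(f_t))$, and the identity $2\langle f_t,f_t-g\rangle=|f_t|_t^2+|f_t-g|_t^2-|g|_t^2$. Once $\eta_t\lambda_t\le1/2$, we obtain
$$\mathbb E_t|f_{t+1}-g|^2_{t+1}\le(1-\eta_t\lambda_t)|f_t-g|_t^2-h_t(2-C\varepsilon_t)\mathcal G_t(f_t)+2h_t\mathcal G_t(g)+Ch_t\varepsilon_t(1+|g|_t^2).\tag{31}$$

Take $g=g_t$ and put $F_t^2=\mathbb E|f_t-g_t|_t^2$. For large $t$,
$$F_{t+1}\le\big((1-\eta_t\lambda_t)F_t^2+C\eta_t\lambda_t\big)^{1/2}+C/t.$$
If $F_t\le F$ with $F$ a large constant, the right side is at most $F(1-\eta_t\lambda_t/4)+C/t\le F$. Hence $\sup_t\mathbb E|f_t|_t^2<\infty$.

We finish with the suffix average argument of [12]. Let $e_t=\mathbb E\,\mathcal E(f_t)-\mathcal E(f_\phi)$, and let $\bar e_j$ be the average of $e_j,\dots,e_T$ with weights $h_t$. For $j\ge T/2$, sum (31) over $j\le t\le T$ and use (30).

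With $j=\lceil T/2\rceil$ and $g=g_j$, this gives $\bar e_j\le C\varepsilon_T+C/(Th_T)\le C\varepsilon_T$. With $g=f_j$, it gives $\bar e_j-e_j\le C\varepsilon_T(1+\bar e_j)$. Therefore
$$\bar e_{j+1}-\bar e_j=\frac{h_j(\bar e_j-e_j)}{\sum_{t=j+1}^Th_t}\le\frac{C\varepsilon_T}{T-j}(1+\bar e_j).$$
It follows that $1+e_T\le(1+C\varepsilon_T)\exp(C\varepsilon_T\log T)$, which proves (a).

(b) We may assume $e>0$. Use model (29) on $[-1,1]^n$, and let $\|\cdot\|$ be the norm of $L^2(P_{\mathcal X})$. The operators $L_tu=8\int k_{\sigma_t,x}u(x)\,dP_{\mathcal X}(x)$ are positive and uniformly bounded. The algorithm reads
$$f_{t+1}=(1-\eta_t\lambda_t-h_tL_t)f_t+h_tL_tf+D_t,$$
where the $D_t$ are martingale differences. For large $t$, the operator in brackets has norm at most $1-\eta_t\lambda_t$. Hence
$$\|\mathbb Ef_{T+1}\|\le C\sum_{t=1}^Th_t\|L_tf\|.$$
Whenever this is at most $\|f\|/2$, the expected excess risk is at least $\|f\|^2$. We consider three models, writing $x^1$ for the first coordinate.

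First, let the density be $\varepsilon$ on $\{x^1>0\}$ and constant on the other half. Let $f$ be a fixed smooth bump supported in $\{x^1>1/2\}$. Then $\|f\|\asymp\sqrt\varepsilon$ and $\|L_tf\|\le C(\varepsilon^{3/2}+\varepsilon\exp(-c/\sigma_t^2))$. Taking $\varepsilon=c/(1+\sum_{t\le T}h_t)$ with small $c$ gives a risk of order at least $\varepsilon$. Thus $e\le1-\alpha-n\beta$. In particular $\sum h_t=\infty$.

Second, let $P_{\mathcal X}$ be uniform and $f(x)=cN^{-s}\varphi(x)\cos(Nx^1)$, with $N=T^{\beta'}$ and $\beta'>\beta$. By Plancherel's theorem, $\max_{t\le T}\|L_tf\|$ decays faster than any power of $T$. Thus $e\le2s\beta'$, and so $e\le2s\beta$.

For the third model, note that $\eta_t\lambda_t=O(h_t)$. Otherwise $h_t/(\eta_t\lambda_t)\to0$ and $\sum\eta_t\lambda_t=\infty$. The inequality $\|\mathbb Ef_{t+1}\|\le(1-\eta_t\lambda_t)\|\mathbb Ef_t\|+Ch_t$ would then force $\mathbb Ef_t\to0$ for every target, contrary to $e>0$.

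Now let $P_{\mathcal X}$ be uniform and $f=0$. The variance of $\xi_t$, given the past and $x_t$, is at least $16$. Hence $\mathbb E\|D_t\|^2\ge ch_t^2\sigma_t^{-n}\asymp h_t\eta_t$. For small $c$, the operators from the last $\lfloor c/h_T\rfloor=o(T)$ steps together reduce norms by a factor of at most $2$. Orthogonality of the $D_t$ gives $\mathbb E\|f_{T+1}\|^2\ge c\eta_T$, so $e\le\alpha$.

The three inequalities give $e\le1-e-ne/(2s)$, that is, $e\le2s/(4s+n)$. □

## §5 Discussion

With step sizes proportional to $1/(t\sigma_t^n)$, the last iterate of ROOWL attains the minimax rates for the excess risk and the excess value under the two nondegeneracy conditions. The regularization term may be kept or omitted. For $s\ge n/2+\zeta$, the results also determine the exact cost of non-identical sampling for the excess risk.

Several questions remain open. We have not shown that the dependence on $b$ is optimal for the excess value, or for the excess risk when $s<n/2+\zeta$. Assumption 4 excludes the hinge and DWD losses, for which we prove only Theorem 4(a). The constant $H$ comes from a compactness argument and is not explicit. Finally, the parameters depend on the smoothness, drift and noise exponents, and an adaptive choice would be useful in practice.

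## References

[1] O Allerbo. *Changing the kernel during training leads to double descent in kernel regression*, arXiv:2311.01762.

[2] J Y Audibert, A B Tsybakov. *Fast learning rates for plug-in classifiers*, Ann Statist, 2007, 35(2): 608-633.

[3] J Bai, A Christmann, L Shi. *Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions*, arXiv:2510.04237.

[4] D L Burkholder. *Distribution function inequalities for martingales*, Ann Probab, 1973, 1(1): 19-42.

[5] A Dieuleveut, F Bach. *Nonparametric stochastic approximation with large step-sizes*, Ann Statist, 2016, 44(4): 1363-1399.

[6] M Eberts, I Steinwart. *Optimal regression rates for SVMs using Gaussian kernels*, Electron J Stat, 2013, 7: 1-42.

[7] T Hu. *Online regression with varying Gaussians and non-identical distributions*, Anal Appl, 2011, 9(4): 395-408.

[8] T Hu, D X Zhou. *Online learning with samples drawn from non-identical distributions*, J Mach Learn Res, 2009, 10: 2873-2898.

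[9] B Li, Z Wang, F Chen, et al. *Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay*, arXiv:2602.06797.

[10] H Lin, M Reimherr. *Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal*, arXiv:2501.10870.

[11] M Liu, Z Shang, Y Yang. *Scalable statistical inference in non-parametric least squares*, arXiv:2310.00881.

[12] O Shamir, T Zhang. *Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes*, ICML, 2013, 71-79.

[13] I Steinwart, D Hush, C Scovel. *An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels*, IEEE Trans Inf Theory, 2006, 52(10): 4635-4643.

[14] C J Stone. *Optimal global rates of convergence for nonparametric regression*, Ann Statist, 1982, 10(4): 1040-1053.

[15] H Triebel. *Theory of Function Spaces*, Basel: Birkhäuser, 1983.

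[16] A B Tsybakov. *Introduction to Nonparametric Estimation*, New York: Springer, 2009.

[17] B B Wang, T Hu. *Unregularized online algorithms with varying Gaussians*, Constr Approx, 2021, 53(3): 403-440.

[18] Z Wang. *A general theory of outcome weighted learning for individualized treatment rules*, arXiv:2603.10204.

[19] H Wendland. *Multiscale analysis in Sobolev spaces on bounded domains*, Numer Math, 2010, 116: 493-517.

[20] A Yang, J Fan, D H Xiang. *Online outcome weighted learning with general loss functions*, J Complexity, 2025, 88: 101931.

[21] A Yang, J Fan, D H Xiang. *Online outcome weighted learning with varying Gaussians and non-identical distributions*, Appl Math J Chinese Univ, 2026, 41(2): 480-508.

[22] T Zhang, N Simon. *A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids*, arXiv:2104.00846.

[23] Y Q Zhao, D L Zeng, A J Rush, M R Kosorok. *Estimating individualized treatment rules using outcome weighted learning*, J Amer Statist Assoc, 2012, 107: 1106-1118.
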